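# Stabilization with Input Delay and Markovian Packet Losses: A Short Proof of a Corrected Riccati Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han and Zhang stated a criterion for the mean square stabilizability of a discrete-time linear system whose input is delayed and is dropped according to a two-state Markov chain. It asks for a solution of certain Riccati-type equations that makes a matrix positive definite on every path of the chain. We show that this condition is not necessary. We restore a conditional expectation lost in its derivation and give a short, self-contained proof that the corrected condition is necessary and sufficient. The proof also gives uniqueness, the optimal controller and the optimal cost. As in the original, we assume $Q\ge0$, $R>0$ and observability, and we allow any delay and any transition probabilities. Stabilizability refers to both initial modes, and the matrices inverted in the equations are required to be positive definite. The sufficiency of the original condition follows, as does its necessity for Bernoulli losses.

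**Index Terms.** Input delay, Markovian packet loss, mean square stabilization, Riccati-type equations, Bellman equation.

## I. Introduction

In a networked control system (NCS), commands reach the plant through a channel that can both delay and lose them. Losses often come in bursts, so a Markov chain describes them better than an independent sequence does. A basic question is when such a plant can be stabilized in the mean square sense.

For systems with input delay and multiplicative white noise, [2] characterized stabilizability by Riccati-type equations, and [3] treated NCSs with delay and Bernoulli losses. For Markovian losses, a criterion was stated by Li, Han and Zhang [1, Theorem 3]. Their proof applies a maximum principle and solves the resulting forward and backward stochastic difference equations by induction. It then compares costates with those of a second control problem to obtain convergence, and finally constructs a Lyapunov functional. Strict positivity and uniqueness are referred to [2]. The same route was later followed for general jump systems in [4] and for the hold-input strategy in [5].

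This article gives a much shorter argument. The theorem of [1] cannot be proved word for word, because its necessity part is false (Section V). Under the hypotheses of [1], with the conventions fixed in Section III and Definition 1, we prove the following.

- The equivalence holds once a conditional expectation is restored in the positivity condition. The uniqueness assertion and the optimal controller are unchanged, and the cost formula is corrected (Theorem 1).
- The condition printed in [1] is sufficient. For Bernoulli losses it is also necessary (Corollary 1).

The proof rests on two identities. Lemma 1 shows that the Riccati-type equations are a single Bellman equation, unrolled over the delay. Lemma 2 shows that the quadratic form in the positivity condition is a partial minimum of the quadratic form solving that equation. No maximum principle and no finite-horizon version of the Riccati-type equations are needed, and no result of [1]–[5] is used.

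Several ingredients are borrowed. State augmentation is classical, and [1], [4], [5] use it in their convergence proofs. In particular, [4, Appendix D] relates its gains to blocks of the augmented Riccati matrix by comparing costates. The quadratic form (14), and the lower bound for it used in Corollary 1, appear in [1, (22) and Appendix E]. Value iteration and completion of squares are the standard tools for jump systems [6]; see [7], [8] for a mode observed one step late. We include these standard steps in full.

Section II states the problem, Section III gives the two identities, and Section IV gives the main result. Section V contains two counterexamples and Section VI concludes. The main proofs are in the appendices.

*Notation:* $Y'$ is the transpose of $Y$, and $Y>0$ ($Y\ge0$) means that $Y$ is symmetric and positive definite (semidefinite). The Euclidean norm is $|\cdot|$, and $\operatorname{col}$ stacks vectors. The $\sigma$-field generated by $\theta_0,\dots,\theta_k$ is $\mathcal F_k$, and $\mathcal F_{-1}$ is trivial. Each $\mathcal F_k$ is finite.

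## II. Problem Statement

The plant and the cost are

$$x(k+1)=Ax(k)+\theta_kBu(k-d),\tag{1}$$

$$J=E_i\sum_{k=0}^{\infty}\big[x(k)'Qx(k)+u(k-d)'Ru(k-d)\big],\tag{2}$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $d\ge1$, $Q\ge0$ and $R>0$. The Markov chain $\theta_k\in\{0,1\}$ has transition probabilities $\xi_{ij}$, and $E_i$ is the expectation for the initial mode $\theta_{-1}=i$. Other initial laws are covered in Remark 3. The vectors $x(0),u(-d),\dots,u(-1)$ are given. A control is *admissible* if $u(k)$ is $\mathcal F_{k-1}$-measurable for every $k\ge0$.

*Problem 1:* Decide whether (1) can be stabilized in mean square, and if so find a stabilizing admissible control that minimizes (2).

Put $z(k)=\operatorname{col}(x(k),u(k-d),\dots,u(k-1))$, with blocks numbered $0,\dots,d$. Then

$$z(k+1)=\bar A_{\theta_k}z(k)+\bar Bu(k),\qquad J=E_i\sum_{k=0}^\infty z(k)'Cz(k),\tag{3}$$

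where $C=\operatorname{diag}(Q,R,0,\dots,0)$, $\bar Bu=\operatorname{col}(0,\dots,0,u)$ and

$$\bar A_\theta\operatorname{col}(x,v_1,\dots,v_d)=\operatorname{col}(Ax+\theta Bv_1,\ v_2,\dots,v_d,\ 0).$$

## III. Finite-Horizon Identities

The unknowns of the Riccati-type equations are $P_i$, $\Gamma_i$ and $M_i=[M_i^0\ M_i^1\ \cdots\ M_i^d]$, for $i=0,1$. With $K_s=(M^{d+1-s}_{\theta_{s-1}})'\Gamma_{\theta_{s-1}}^{-1}$, the equations are

$$P_i=Q+E_i[A'P_{\theta_0}A]-(M_i^0)'\Gamma_i^{-1}M_i^0,\tag{4}$$

$$\Gamma_i=R+E_i\Big[\theta_d^2B'P_{\theta_d}B-\sum_{s=1}^dK_sM^{d+1-s}_{\theta_{s-1}}\Big],\tag{5}$$

$$M_i^0=E_i\Big[\theta_dB'P_{\theta_d}A^{d+1}-\sum_{s=1}^dK_sM^0_{\theta_{s-1}}A^s\Big],\tag{6}$$

and, for $1\le j\le d$,

$$M_i^j=E_i\Big[\theta_{j-1}\theta_dB'P_{\theta_d}A^{d+1-j}B-\sum_{s=j}^d\theta_{j-1}K_sM^0_{\theta_{s-1}}A^{s-j}B-\sum_{s=1}^{j-1}K_sM^{j-s}_{\theta_{s-1}}\Big].\tag{7}$$

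A *solution* always has $P_i$ symmetric and $\Gamma_i>0$. This is the convention of [1], whose Theorem 1 takes "well defined" to mean $\Gamma>0$ and whose Appendix E relies on it.

A solution determines matrices

$$S_i^1=E_i[\theta_0B'P_{\theta_0}A]-(M_i^1)'\Gamma_i^{-1}M_i^0,\qquad S_i^j=E_i[S^{j-1}_{\theta_0}A]-(M_i^j)'\Gamma_i^{-1}M_i^0\quad(2\le j\le d),\tag{8}$$

and random matrices $F^d,\dots,F^1$, which depend on the path $(\theta_{-1},\dots,\theta_{d-1})$:

$$F^j=S^j_{\theta_{d-1}}-\sum_{s=j}^{d-1}(M^{d+j-s}_{\theta_{s-1}})'\Gamma_{\theta_{s-1}}^{-1}F^{s+1}.\tag{9}$$

*Remark 1:* These are equations (25)–(33) of [1], with sums over modes written as expectations. The last sum of [1, (29)] has the superscript $j+1-s$ where (7) has $j-s$. That is a misprint, since the recursion [1, (12)], of which it is the limit, gives $j-s$.

We compare (4)–(7) with the Bellman equation of (3). Its unknowns are symmetric matrices $X_i$, with blocks $X_i^{jl}$ for $0\le j,l\le d$:

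$$X_i=C+E_i[\bar A_{\theta_0}'X_{\theta_0}\bar A_{\theta_0}]-M_i'\Gamma_i^{-1}M_i,\tag{10}$$

$$M_i=E_i[\bar B'X_{\theta_0}\bar A_{\theta_0}],\qquad\Gamma_i=E_i[\bar B'X_{\theta_0}\bar B]>0.\tag{11}$$

**Lemma 1:** Setting $P_i=X_i^{00}$ and keeping $M_i,\Gamma_i$ gives a bijection from the solutions of (10)–(11) to those of (4)–(7). Moreover, $X_i^{j0}=S_i^j$ for $1\le j\le d$. The inverse map is given by

$$z(0)'X_iz(0)=E_i\Big[\sum_{k=0}^{N-1}z(k)'W_{\theta_{k-1}}z(k)+x(N)'P_{\theta_{N-1}}x(N)\Big],\tag{12}$$

where $W_i=C-M_i'\Gamma_i^{-1}M_i$, the horizon $N\ge d$ is arbitrary, and $u(k)=0$ for $k\ge0$.

*Proof:* See Appendix A.

Fix a solution and an admissible control, and put

$$V(k)=z(k)'X_{\theta_{k-1}}z(k),\qquad e(k)=u(k)+\Gamma_{\theta_{k-1}}^{-1}M_{\theta_{k-1}}z(k).$$

Expanding $V(k+1)$ by (3) and using (10)–(11) gives

$$z(k)'Cz(k)+E_i[V(k+1)\mid\mathcal F_{k-1}]=V(k)+e(k)'\Gamma_{\theta_{k-1}}e(k).$$

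Summing over $k$, we obtain

$$E_i\Big[\sum_{k=0}^{N-1}z(k)'Cz(k)+V(N)\Big]=z(0)'X_iz(0)+E_i\sum_{k=0}^{N-1}e(k)'\Gamma_{\theta_{k-1}}e(k).\tag{13}$$

For an $\mathcal F_{d-1}$-measurable vector $y$ with values in $\mathbb R^n$, define

$$\mathcal L_i(y)=E_i\Big[y'P_{\theta_{d-1}}y-\sum_{s=0}^{d-1}f_s'\Gamma_{\theta_{s-1}}^{-1}f_s\Big],\qquad f_s=E_i[F^{s+1}y\mid\mathcal F_{s-1}].\tag{14}$$

**Lemma 2:** For every solution and every such $y$,

$$\mathcal L_i(y)=\min E_i[w'X_{\theta_{d-1}}w],\qquad w=\operatorname{col}(y,u(0),\dots,u(d-1)),$$

where the minimum is over admissible $u(0),\dots,u(d-1)$.

*Proof:* See Appendix B.

## IV. Infinite-Horizon Stabilizing Results

*Definition 1:* System (1) is *mean square stabilizable* if some feedback $u(k)=T_{\theta_{k-1}}z(k)$ gives $E_i|x(k)|^2\to0$ and $E_i|u(k)|^2\to0$ for every $z(0)$ and for $i=0,1$.

*Assumption 1:* The pair $(A,Q^{1/2})$ is observable.

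Since $A$ is deterministic, this is the exact observability assumed in [1].

**Lemma 3:** Under Assumption 1 there is $c>0$ such that $J\ge c|z(0)|^2$ for all initial data and all admissible controls. If $J<\infty$, then $E_i|z(k)|^2\to0$.

*Proof:* See Appendix C.

**Theorem 1:** Let $Q\ge0$, $R>0$, and let Assumption 1 hold. The following are equivalent.

(a) System (1) is mean square stabilizable.

(b) Equations (4)–(7) have a solution such that, for $i=0,1$,

$$\mathcal L_i(y)>0\quad\text{for every }\mathcal F_{d-1}\text{-measurable }y\text{ with }E_i|y|^2>0.\tag{15}$$

(c) Equations (4)–(7) have a solution for which the matrices $X_0,X_1$ in (12) are positive definite.

The solutions in (b) and (c) are then unique and coincide. The controller

$$u^*(k)=-\Gamma_{\theta_{k-1}}^{-1}\Big[M^0_{\theta_{k-1}}x(k)+\sum_{j=1}^dM^j_{\theta_{k-1}}u(k-d+j-1)\Big],\qquad k\ge0,\tag{16}$$

stabilizes (1) and is the almost surely unique admissible minimizer of (2). The optimal cost is

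$$J^*=z(0)'X_iz(0)=E_i\sum_{k=0}^{d-1}\big[x(k)'Qx(k)+u(k-d)'Ru(k-d)\big]+\mathcal L_i(x(d)).\tag{17}$$

*Proof:* See Appendix D.

In place of (15), the condition printed in [1, (34)] is

$$\Delta:=P_{\theta_{d-1}}-\sum_{s=0}^{d-1}(F^{s+1})'\Gamma_{\theta_{s-1}}^{-1}F^{s+1}>0\quad\text{on every path }(\theta_{-1},\dots,\theta_{d-1}).\tag{18}$$

For $d=1$, these are the four inequalities tested in the examples of [1].

**Corollary 1:** Under the hypotheses of Theorem 1, a solution satisfying (18) also satisfies (15). Hence it is the only such solution, system (1) is stabilizable, and (16)–(17) hold. For Bernoulli losses, that is, when $\xi_{0j}=\xi_{1j}$, conditions (15) and (18) are equivalent.

*Proof:* The matrix $\Gamma_{\theta_{s-1}}^{-1}$ is positive definite and $\mathcal F_{s-1}$-measurable. The conditional Jensen inequality therefore gives $\mathcal L_i(y)\ge E_i[y'\Delta y]$, which proves the first claim.

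For Bernoulli losses, the right sides of (5)–(7) do not depend on $i$, and hence neither do those of (4) and (8). So $F^j$ and $\Delta$ are constant, and $\mathcal L_i(y)=y'\Delta y$ for constant $y$. ∎

*Remark 2:* The necessity proof in [1] fails at its equation (42). There a conditional expectation of $F^jx(d)$ is replaced by $F^jx(d)$. This is invalid even for deterministic $x(d)$, because $F^j$ depends on $\theta_{d-1}$. Condition (15) keeps the conditional expectation.

*Remark 3:* In [1] the chain starts from $\Pr(\theta_0=0)=q$. This amounts to an extra initial mode $*$, never revisited, with $\xi_{*0}=q$ and $\xi_{*1}=1-q$. Given $X_0,X_1>0$, equations (11) and (10) with $i=*$ define $\Gamma_*>0$, $M_*$ and $X_*$. The proofs of (16)–(17) then apply unchanged to $i=*$.

If $0<q<1$, stabilizability from this one initial law already implies (a)–(c). Indeed, the necessity proof first shows that a stabilizing feedback has finite cost, and afterwards uses only the existence of finite-cost controls for $i=0,1$. These exist because $E_iY\le E_*Y/\min(q,1-q)$ for every nonnegative function $Y$ of $\theta_0,\theta_1,\dots$.

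*Remark 4:* The cost formula [1, (36)] involves $x(-d),\dots,x(-1)$ and $u(-2d),\dots,u(-d-1)$, which are not among the data. To interpret it, let the system run for $d$ steps beforehand. By (13) and (17), the expected optimal cost from time $d$ onward is

$$E_iV(d)=\mathcal L_i(x(d))+E_i\sum_{k=0}^{d-1}e(k)'\Gamma_{\theta_{k-1}}e(k).$$

Renaming time $d$ as time $0$ gives [1, (36)] with two changes. The first term is $\mathcal L_i(x(0))$, as in Appendix E of [1], rather than $E[x(0)'Px(0)]$. Also, the fixed cost of the initial inputs, which belongs to (2), is not subtracted.

## V. Numerical Examples

Both examples satisfy the hypotheses of Theorem 1 and are stabilizable, yet no solution satisfies (18). They are scalar with $d=1$, so $\Delta=P_j-(S_j^1)^2/\Gamma_i$ on the path $(\theta_{-1},\theta_0)=(i,j)$.

*Example 1:* Take $A=B=Q=R=1$, with $\xi_{00}=0.1$, $\xi_{01}=0.9$ and $\xi_{10}=1$. Every delivery is preceded by a loss. Hence $u(k)=-x(k)$ gives $x(k+1)=(1-\theta_k)x(k)$ for $k\ge1$, and this feedback stabilizes (1).

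Suppose that a solution satisfies (18), and put $t=0.9P_1$. Since $\theta_0\theta_1=0$, equation (7) gives first $M_1^1=0$ and then $M_0^1=0$. By (5), (6) and (8),

$$M_1^0=t,\qquad M_0^0=t/10,\qquad\Gamma_i=1+M_i^0,\qquad S_0^1=t,\qquad S_1^1=0.$$

On the path $(0,1)$ we have $\Delta=P_1$, so $t>0$. The two equations (4) read

$$P_0-P_1=\frac{t^2}{1+t}-1,\qquad0.9(P_0-P_1)=1-\frac{t^2}{100+10t}.$$

Therefore

$$\frac{0.9\,t^2}{1+t}+\frac{t^2}{100+10t}=1.9.$$

The left side increases for $t>0$, is below $1.9$ at $t=2.5$, and is above $1.9$ at $t=3$. Thus $2.5<t<3$, and

$$P_0<\frac{10}{3}+\frac94-1<5<\frac{t^2}{1+t/10}=\frac{(S_0^1)^2}{\Gamma_0}.$$

So $\Delta<0$ on the path $(0,0)$, which has positive probability. This contradicts (18).

*Example 2:* The failure also occurs for a stable plant with all transition probabilities positive. Take $A=1/2$, $B=Q=1$ and $R=\xi_{01}=\xi_{10}=0.01$. By Corollary 1, only the solution in Theorem 1 could satisfy (18).

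For that solution, comparison with the control $u=0$ gives $P_1\le4/3$. Since $E_0\theta_1\le0.02$, equation (5) gives $\Gamma_0<0.04$. Write $J^*(x,v)$ for the optimal cost from mode $1$ with $x(0)=x$ and $u(-1)=v$. The first two stages give $J^*(2,1)\ge4.01+0.99\cdot4$, while the control $u=0$ gives $J^*(2,-1)\le4.01+0.01\cdot4/3$. By (17) and Lemma 1,

$$8S_1^1=J^*(2,1)-J^*(2,-1)>3.92.$$

Hence $\Delta<4/3-0.49^2/0.04<0$ on the path $(0,1)$.

## VI. Conclusion

The Riccati-type equations for an NCS with input delay and Markovian losses are equivalent to the Bellman equation of the augmented state. For $Q\ge0$, $R>0$ and $(A,Q^{1/2})$ observable, this gives a short proof that stabilizability is equivalent to the existence of a solution satisfying (15). The pathwise condition of [1] remains sufficient. It is necessary for Bernoulli losses, but not for Markovian losses in general.

## Appendix A: Proof of Lemma 1

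*Equations (4) and (10).* Fix $M_i$ and $\Gamma_i>0$. Block $(0,0)$ of (10) is (4) for $P_i=X_i^{00}$.

Conversely, let $P$ satisfy (4), and take $u(k)=0$ for $k\ge0$. Whenever $z(N)=\operatorname{col}(x(N),0,\dots,0)$, equation (4) shows that the right side of (12) is the same for $N$ and $N+1$. This applies to every $N\ge d$, so (12) defines symmetric matrices $X_i$. If the initial inputs vanish, it applies to every $N\ge0$, so $X_i^{00}=P_i$. Taking $N=d+1$ and conditioning on $\theta_0$ gives

$$z(0)'X_iz(0)=z(0)'W_iz(0)+E_i[z(1)'X_{\theta_0}z(1)],$$

which is (10). Iterating (10) $d$ times returns (12). Thus each solution of (4) extends to exactly one symmetric solution of (10).

Note that

$$\bar A_\theta'\operatorname{col}(\lambda^0,\dots,\lambda^d)=\operatorname{col}(A'\lambda^0,\ \theta B'\lambda^0,\ \lambda^1,\dots,\lambda^{d-1}).\tag{19}$$

So the blocks $(j,0)$ of (10) are the recursion (8), and $X_i^{j0}=S_i^j$.

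*Equations (5)–(7) and (11).* Assume (10) with $X_i^{00}=P_i$. Take any $z(0)$ and $u(0)$, and let $u(k)=0$ for $k\ge1$. For $1\le j\le d+1$, the input $u(j-1-d)$ occupies block $j-s$ of $z(s)$ while $1\le s<j$. Once $s\ge j$, it enters $x(s)$ with coefficient $\theta_{j-1}A^{s-j}B$. Comparing coefficients shows that (5)–(7) together say

$$M_iz(0)+\Gamma_iu(0)=Ru(0)+E_i\Big[\theta_dB'P_{\theta_d}x(d+1)-\sum_{s=1}^dK_sM_{\theta_{s-1}}z(s)\Big]\tag{20}$$

for all $z(0)$ and $u(0)$.

Let $\lambda^j(s)$ be block $j$ of $X_{\theta_{s-1}}z(s)$. Apply (10) in mode $\theta_{s-1}$ to $z(s)$, and take block $d+1-s$. By (19),

$$E_i\lambda^{d+1-s}(s)=E_i\big[\lambda^{d-s}(s+1)-K_sM_{\theta_{s-1}}z(s)\big],\qquad1\le s<d,$$

$$E_i\lambda^1(d)=Ru(0)+E_i\big[\theta_dB'\lambda^0(d+1)-K_dM_{\theta_{d-1}}z(d)\big].$$

The input blocks of $z(d+1)$ vanish, so $\lambda^0(d+1)=P_{\theta_d}x(d+1)$. Adding these $d$ equations shows that the right side of (20) equals

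$$E_i\lambda^d(1)=E_i\big[\bar B'X_{\theta_0}\big(\bar A_{\theta_0}z(0)+\bar Bu(0)\big)\big].$$

Hence (20) holds for all $z(0),u(0)$ if and only if (11) holds. ∎

## Appendix B: Proof of Lemma 2

Apply the inputs $u(0),\dots,u(d-1)$ to (3) with $z(0)=0$. Then $Cz(k)=0$ for $k<d$, and $z(d)=\operatorname{col}(0,u(0),\dots,u(d-1))$. So (13) gives

$$E_iV(d)=E_i\sum_{s=0}^{d-1}e(s)'\Gamma_{\theta_{s-1}}e(s),\qquad e(s)=u(s)+\Gamma_{\theta_{s-1}}^{-1}\sum_{j=1}^sM^{d+j-s}_{\theta_{s-1}}u(j-1).$$

Collecting the coefficient of each $u(j-1)$ and using (9), we find

$$\sum_{s=0}^{d-1}(F^{s+1})'e(s)=\sum_{j=1}^d(S^j_{\theta_{d-1}})'u(j-1).$$

Now expand the quadratic form at $w=\operatorname{col}(y,0,\dots,0)+z(d)$. Since $X^{00}=P$, $X^{j0}=S^j$ and $e(s)$ is $\mathcal F_{s-1}$-measurable,

$$E_i[w'X_{\theta_{d-1}}w]=E_i\Big[y'P_{\theta_{d-1}}y+\sum_{s=0}^{d-1}\big(2f_s'e(s)+e(s)'\Gamma_{\theta_{s-1}}e(s)\big)\Big].$$

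Each summand is smallest at $e(s)=-\Gamma_{\theta_{s-1}}^{-1}f_s$. These values are attained by choosing admissible $u(0),\dots,u(d-1)$ in turn, and they give (14). ∎

## Appendix C: Proof of Lemma 3

For a fixed pattern of losses, $\sum_{l=k}^{k+n+d-1}z(l)'Cz(l)$ is a nonnegative quadratic form in $x(k),u(k-d),\dots,u(k+n-1)$. If it vanishes, all these inputs vanish because $R>0$. Then $Q^{1/2}A^lx(k)=0$ for $0\le l<n$, so $x(k)=0$. The form is therefore positive definite.

The form depends only on the pattern within the window, and there are finitely many patterns. So some $c>0$ satisfies

$$c|z(k)|^2\le\sum_{l=k}^{k+n+d-1}z(l)'Cz(l)$$

for all $k$ and all trajectories. Taking expectations proves both claims. ∎

## Appendix D: Proof of Theorem 1

"*Sufficiency*" Take a solution as in (b) or (c). The controller (16) is the one with $e(k)=0$ for all $k$. In case (b), apply (13) with this controller and $N=d$, and then Lemma 2:

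$$z(0)'X_iz(0)\ge E_iV(d)\ge\mathcal L_i(x(d))\ge0.$$

So $X_0,X_1\ge0$ in both cases. The rest of this part uses only this property of the solution.

By (13), the cost of (16) is at most $z(0)'X_iz(0)$. By Lemma 3, this controller stabilizes (1), which proves (a). Lemma 3 also gives $E_iV(N)\to0$ for every admissible control of finite cost. For such a control, (13) becomes

$$J=z(0)'X_iz(0)+E_i\sum_{k=0}^\infty e(k)'\Gamma_{\theta_{k-1}}e(k).$$

Hence (16) is the unique minimizer, and $z(0)'X_iz(0)$ is the optimal cost. This determines $X_i$, and with it $P_i$, $M_i$ and $\Gamma_i$. So at most one solution has $X_0,X_1\ge0$.

Lemma 3 now gives $X_i\ge cI$, and then Lemma 2 gives $\mathcal L_i(y)\ge cE_i|y|^2$. Thus the solution satisfies both (b) and (c).

Finally, $x(0),\dots,x(d)$ and the first $d$ stage costs do not depend on the control. Minimizing both sides of (13) with $N=d$, and using Lemma 2, gives the second equality in (17).

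"*Necessity*" Fix a stabilizing feedback and initial data. The matrices $E_i[z(k)z(k)'\mathbf 1_{\{\theta_{k-1}=j\}}]$, $j=0,1$, obey a linear recursion with constant coefficients and tend to zero. In finite dimensions, an orbit of a linear map that tends to zero does so geometrically, because the powers of the map tend to zero on the span of the orbit. So the feedback has finite cost.

Start from $X_i(0)=D:=\operatorname{diag}(0,R,\dots,R)$. Define $X_i(N+1)$ by inserting $X_0(N),X_1(N)$ into (11) and the right side of (10). As long as $X_0(N),X_1(N)\ge D$, we have $\Gamma_i\ge R$, so the step is well defined. Completing the square at each step as in (13) gives

$$\begin{aligned}z(0)'X_i(N)z(0)&=\min_uE_i\Big[\sum_{k=0}^{N-1}z(k)'Cz(k)+z(N)'Dz(N)\Big]\\&=\min_uE_i\Big[\sum_{k=0}^{N-1}x(k)'Qx(k)+\sum_{k=-d}^{N-1}u(k)'Ru(k)\Big].\end{aligned}$$

The last expression is nondecreasing in $N$. By induction, the recursion is therefore defined for all $N$, with $X_i(N+1)\ge X_i(N)\ge D$. The same expression is bounded by the finite cost found above.

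Hence $X_i(N)$ converges to some $X_i\ge D$. Since $\Gamma_i\ge R$ throughout, the limit solves (10)–(11). By Lemma 1 it yields a solution of (4)–(7) with $X_0,X_1\ge0$. By the first part of the proof, this solution satisfies (b) and (c). ∎
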